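# The Price of Channel Memory for Age-Optimal Scheduling over Partially Observable Gilbert–Elliott Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monitoring applications in the Internet of Things (IoT) need fresh information, which is measured by the age of information (AoI). A scheduler can predict time-correlated channels from past transmissions, and this is known to raise throughput. In this paper, we ask whether channel memory can also lower the optimal AoI. We consider $M$ devices with independent, nonnegatively correlated on/off Markov channels that are observed only through transmissions. We vary the memory while keeping the stationary success probabilities fixed. Under a time-average bandwidth constraint, we prove that the minimum weighted AoI is strictly increasing in the memory of every channel. Under the strict constraint of $K$ transmissions per slot, we prove that the optimum is within a factor $1+5/\sqrt K+26/K$ of this relaxed optimum, for all $M$, weights and channel parameters. Additional memory can therefore improve the optimum by at most this factor, and it strictly worsens the optimum in all sufficiently large replicas of a given network. Finally, for identical devices with fixed positive memory and sufficiently large $M$, we show that the exact optimum exceeds its memoryless counterpart by $\Theta(K\log^2(2M/K))$, uniformly over $1\le K\le M$.

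## I. Introduction

Many IoT systems act on status updates that are collected over a shared wireless medium. The age of information, which is the time since the newest received update was generated, measures how current these updates are [2]. Because bandwidth is limited, only a few devices can transmit at once, and a scheduler must decide which ones.

Wireless fading has memory, so the outcome of one transmission helps to predict the next. For throughput this is an advantage: a scheduler that stays on good channels achieves more than is possible over independent and identically distributed (i.i.d.) channels of the same average quality [4], [5]. The same opportunity has motivated AoI scheduling over partially observed Markov channels, first for one device [3] and then, by Wang et al. [1], for many devices. The simulations in [1] show that policies which use channel beliefs outperform policies which ignore them and come close to a relaxed lower bound. They do not tell whether such policies gain from memory or only limit the harm that it causes.

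Two effects compete. More memory makes a transmission after a success more reliable, and it makes a transmission after a failure less reliable. The scheduler chooses both waiting times, so it can return quickly after a success and wait out a failure. For some fixed schedules, the AoI does decrease with memory.

In this paper, we study the optimal AoI in the model of [1] as a function of the memory, with the stationary success probabilities held fixed. The main contributions are as follows.

- We prove that the optimum of the relaxed problem is strictly increasing in the memory of each channel (Theorem 1). This holds for every number of devices, every average bandwidth, and all weights and nonnegative correlations.
- We prove that the relaxed bound is tight within a factor $1+O(1/\sqrt K)$ under the strict constraint (Theorem 2). The constants are absolute, although the ages are unbounded and the channels may mix arbitrarily slowly. Monotonicity therefore carries over to the strict constraint up to this factor. Moreover, for every $K$, any relative advantage over i.i.d. channels vanishes as the effective number of devices grows (Corollary 1).
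- For sufficiently many identical devices, we prove that positive memory strictly raises the exact optimum at every bandwidth $K\le M$, and that the increase has order $K\log^2(2M/K)$ (Theorem 3). When $M/K$ is large, a logarithmic back-off after each failure attains this order.

The rest of the paper is arranged as follows. Section II reviews related work, and Section III describes the model. Section IV states the results, Section V proves them, and Section VI concludes.

## II. Related Work

### A. Scheduling for AoI Minimization

For i.i.d. channels, Kadota et al. [6] proved that serving the oldest device is optimal in symmetric networks, and they gave a square-root lower bound for heterogeneous networks. We rederive the versions of these two facts that we need. Maatouk et al. [7] studied the asymptotic optimality of Whittle's index policy over i.i.d. channels.

### B. Markov Channel

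The closest work on the effect of memory is by Guan and Xu [8]. They computed the AoI of a single Gilbert–Elliott link under fixed arrival processes and queueing disciplines, and found that it grows with memory. Buyukates and Ulukus [9] studied Gilbert–Elliott service and sampling times. Neither work optimizes the transmission times against a belief, which is where a gain from memory could arise. Dadlani et al. [10] examined the effect of memory numerically when the current channel state is known.

Yao et al. [3] established a threshold structure for one energy-constrained device with a partially observed channel. Wang et al. [1] formulated the multi-device problem, decoupled it by Lagrangian relaxation, and proposed index policies. We use their model and relaxation. Our proofs do not rely on their threshold or indexability results.

### C. Restless Multi-Armed Bandit

The relaxation is due to Whittle [11]. Hong et al. [12] introduced the Follow-the-Virtual-Advice method, in which real arms imitate independent simulated arms. Its $O(M^{-1/2})$ gap per arm is proportional to the largest reward and to a synchronization time. Later work treats fully heterogeneous arms [13] and obtains faster rates under further conditions [14]. These guarantees concern finite state spaces and have model-dependent constants. The policy behind Theorem 2 adapts the idea of [12] to hidden states. The new part is the analysis, which gives a relative error that does not depend on the model.

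## III. System Model

There are $M$ devices, and time is slotted. Device $i$ has a channel state $h_i(t)\in\{0,1\}$, and a transmission succeeds exactly when the state is $1$ (GOOD). The channels are independent Markov chains with known parameters
$$\Pr[h_i(t+1)=1\mid h_i(t)=1]=\alpha_i,\qquad \Pr[h_i(t+1)=0\mid h_i(t)=0]=\beta_i,$$
where $\alpha_i,\beta_i\in(0,1)$ and $\alpha_i\ge1-\beta_i$. We describe each channel by its stationary success probability and its *memory*,
$$p_i=\frac{1-\beta_i}{2-\alpha_i-\beta_i}\in(0,1),\qquad \rho_i=\alpha_i+\beta_i-1\in[0,1),$$
and write $q_i=1-p_i$. Equivalently, in each slot the channel keeps its state with probability $\rho_i$, and otherwise redraws it as a Bernoulli$(p_i)$ variable. The case $\rho_i=0$ is the i.i.d. channel. **In all comparisons, the $p_i$ are held fixed.**

Let $u_i(t)=1$ if device $i$ transmits in slot $t$, and $u_i(t)=0$ otherwise. The scheduler learns $h_i(t)$, at the end of the slot, only if $u_i(t)=1$. If the last transmission was $k$ slots ago, the belief that the channel is GOOD is
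$$p_i+q_i\rho_i^k\ \text{ after a success},\qquad p_i(1-\rho_i^k)\ \text{ after a failure}.\tag{1}$$
The age $\delta_i(t+1)$ equals $1$ after a delivery in slot $t$, and $\delta_i(t)+1$ otherwise. We start as if every device had delivered in slot $0$.

Given weights $w_i>0$, a causal and possibly randomized policy $\pi$ has cost
$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^M w_i\,\mathbb E_\pi[\delta_i(t)].$$
The objective of [1] has $w_i=1$. For an integer $K\ge1$, let $J_K^*(\boldsymbol\rho)$ be the infimum of $J(\pi)$ under the *strict constraint* $\sum_iu_i(t)\le K$ for all $t$. For a real $K>0$, let $L_K(\boldsymbol\rho)$ be the infimum under the *relaxed constraint*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^M\mathbb E_\pi[u_i(t)]\le K.\tag{2}$$
For integer $K$, we have $L_K\le J_K^*$.

## IV. The Price of Channel Memory

We first reduce the relaxed problem to the choice of a transmission schedule for one device, and use the structure of an optimal schedule to prove monotonicity. We then return to the strict constraint.

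### A. Decoupled Sub-problem

Consider one device that pays $W\ge0$ per transmission, and drop the device index. A *schedule* is a set $\sigma\subseteq\{1,2,\dots\}$ of ages at which the device transmits. It is *regular* if it is infinite and has bounded gaps. A *cycle* runs from one delivery to the next. Let $X$ be its length and $N$ its number of transmissions. A regular schedule has average age and transmission rate
$$A_\sigma=\frac{\mathbb E[X(X+1)]}{2\,\mathbb EX},\qquad r_\sigma=\frac{\mathbb EN}{\mathbb EX}.$$
Define
$$g=g(W,\rho)=\inf_{\sigma\text{ regular}}\,(A_\sigma+Wr_\sigma).\tag{3}$$
The relative cost after a failure at age $a\ge0$ is
$$V(a)=\inf_\sigma\sum_{s\ge1}\Pr[X'\ge s]\,\big(a+s-g+W\mathbf 1\{s\in\sigma\}\big).\tag{4}$$
Here $\sigma$ ranges over all schedules, and $X'$ is the first $s\in\sigma$ at which a channel that is BAD at time $0$ is GOOD.

For a schedule $\sigma=\{a_1<a_2<\cdots\}$, write
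$$n=a_1,\qquad k_j=a_{j+1}-a_j,\qquad x=\rho^n,\qquad f=q(1-x),\qquad \theta_j=p(1-\rho^{k_j}).$$
By (1), the first transmission fails with probability $f$, and the $j$-th retransmission succeeds with probability $\theta_j$. Let $R_j$ be the expected time from the $j$-th failure to the next delivery, and put $R=R_1$. A BAD channel needs $1/(p(1-\rho))$ slots on average to turn GOOD, so
$$R_j=k_j+(1-\theta_j)R_{j+1},\qquad R_j\ge\frac1{p(1-\rho)}.\tag{5}$$
Finally, let $\varphi(k)=k(k+1)/2-gk+W$.

**Lemma 1.** *The infima in (3) and (4) are attained, $g$ is lower semicontinuous in $\rho$, and $V$ is increasing. For all integers $k\ge1$ and all $a\ge0$,*
$$\varphi(k)+q(1-\rho^k)V(k)\ge0,\tag{6}$$
$$ak+\varphi(k)+(q+p\rho^k)V(a+k)\ge V(a).\tag{7}$$
*For each $a$, equality holds in (7) for some $k$. For an optimal schedule, equality holds in (6) at $k=n$ and in (7) at $(a,k)=(a_j,k_j)$, and*
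$$V(a)\le V(a_j)+(a-a_j)R_j\qquad(a\ge0,\ j\ge1).\tag{8}$$

*Proof:* We use the compactness of the set of schedules. See Section V-A. ∎

**Lemma 2.** *Let $g_i$ be the function (3) for device $i$. For every $K>0$,*
$$L_K(\boldsymbol\rho)=\max_{W\ge0}\Big\{\sum_i w_i\,g_i(W/w_i,\rho_i)-WK\Big\}.\tag{9}$$
*For every $\epsilon>0$, there are independent, finitely supported random regular schedules $\sigma_i$ with $\sum_i\mathbb E r_{\sigma_i}\le K$ and $\sum_iw_i\,\mathbb EA_{\sigma_i}\le L_K+\epsilon$.*

*Proof:* This is the usual Lagrangian decomposition [11], [3], [1]. A proof is included in Section V-B. ∎

### B. Structure of an Optimal Schedule

The next lemma gives two consequences of optimality. The first says that a short wait after a success is optimal only if transmissions are cheap. The second says that a retransmission is postponed only if the remaining channel correlation is costly.

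**Lemma 3.** *Let $0<\rho<1$. Then $V\ge0$, and an optimal schedule satisfies*
$$W\le n(n+1)\Big(\frac12+qx(1-\rho)R\Big),\tag{10}$$
$$p\rho^{k_j}V(a_{j+1})\ge\frac{\rho}{1-\rho}\,(a_j+R_j-g)\qquad\text{whenever }k_j\ge2.\tag{11}$$

*Proof:* We lengthen the first gap by one slot, or shorten a later gap by one slot. See Section V-C. ∎

### C. Monotonicity for the Relaxed Problem

**Theorem 1.** *For every $p\in(0,1)$ and $W\ge0$, the optimal cost $g(W,\rho)$ is strictly increasing in $\rho\in[0,1)$. Consequently, for every $M$, every real $K>0$ and all $(w_i,p_i)$, the relaxed optimum $L_K(\boldsymbol\rho)$ is strictly increasing in each $\rho_i\in[0,1)$.*

*Proof:* We differentiate the cost of an optimal schedule with respect to $\rho$, and distribute the gain on the first transmission over the retransmissions. A gap of at most $n$ slots offsets its share directly. Lemma 3 controls the longer gaps. See Section V-D. ∎

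For $M=1$ and $K\le1$, Theorem 1 concerns the exact optimum of the energy-constrained problem of [3], without channel sensing and with an update generated in every slot.

**Remark.** The conclusion depends on both optimality and partial observation.

1. For the schedule with $n=1$ and all $k_j=2$, the age $A_\sigma$ has a negative derivative in $\rho$ at $\rho=0$. Indeed, $A_\sigma$ increases with $f=q(1-\rho)$, while the $\theta_j$ change only by $O(\rho^2)$.
2. Suppose that the previous channel state were always revealed. A device could wait for a fixed age and then transmit only after GOOD slots, succeeding with probability $\alpha$. As its rate $r$ tends to $0$, its age is $(1+o(1))/(2\alpha r)$. For $\rho>0$, this is below the lower bound $1/(2pr)$ for i.i.d. channels.

### D. Policy for the Strict Constraint

Consider a gap of $k$ slots of one channel. Its *mark* is $\varnothing$ if the state is not redrawn during the gap, and otherwise it is the value of the last redraw. The mark is therefore $\varnothing$, GOOD or BAD with probabilities $\rho^k$, $p(1-\rho^k)$ and $q(1-\rho^k)$. Together with the state at the start of the gap, it determines the state at the end.

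**Algorithm 1: Scheduling by virtual devices**

1. Draw the schedules $\sigma_i$ of Lemma 2. Give each device an independent virtual copy that follows $\sigma_i$ and starts in its stationary regime.
2. A device makes a *request* whenever its virtual copy transmits. If there are at most $K$ requests, grant all of them. Otherwise, grant $K$ of them uniformly at random.
3. A device whose request is granted transmits. The scheduler then samples the marks of the gaps between its requests since its previous real transmission, conditionally on the two observed states. The virtual copy uses the sampled mark of the latest gap.
4. At a denied request, and at the first request, the virtual copy instead uses an independent mark with the correct law.

**Theorem 2.** *Let $\varepsilon_K=5/\sqrt K+26/K$. For every $M$, every integer $K\ge1$ and all $(w_i,p_i,\rho_i)$, Algorithm 1 has cost at most $(1+\varepsilon_K)(L_K+\epsilon)$. Hence*
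$$L_K(\boldsymbol\rho)\le J_K^*(\boldsymbol\rho)\le(1+\varepsilon_K)\,L_K(\boldsymbol\rho).$$

*Proof:* After a denied request, a slow real channel can disagree with its virtual copy for a long time. Such disagreements arise with probability proportional to $f$, so their cost can be charged to the outages that the virtual copy already suffers. See Section V-E. ∎

Define the effective number of devices as
$$M_{\rm eff}=\Big(\sum_i\sqrt{w_i/p_i}\Big)^2\Big/\sum_i w_i/p_i.$$
It equals $M$ when all ratios $w_i/p_i$ agree.

**Corollary 1.** *Let $\boldsymbol\rho'\le\boldsymbol\rho$ componentwise.*

*(a) $J_K^*(\boldsymbol\rho')\le(1+\varepsilon_K)J_K^*(\boldsymbol\rho)$.*

*(b) Suppose that $\boldsymbol\rho'\ne\boldsymbol\rho$. Replace each device by $m$ independent copies and $K$ by $mK$. For all sufficiently large $m$, the optimum under the strict constraint is strictly smaller for $\boldsymbol\rho'$ than for $\boldsymbol\rho$.*

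*(c) There is an absolute constant $C$ such that $J_K^*(\mathbf 0)\le(1+CM_{\rm eff}^{-1/3})J_K^*(\boldsymbol\rho)$ for every $K\ge1$.*

*Proof:* See Section V-F. ∎

### E. Identical Devices

When $M/K$ is large, the effect of memory can be much smaller than the error terms above. For identical devices, we can still determine its sign and order, by comparing the two exact optima directly.

**Theorem 3.** *Fix $p,\rho\in(0,1)$, and let all devices have these parameters and unit weight. There are $c,C,M_0>0$, depending only on $(p,\rho)$, such that for all $M\ge M_0$ and $1\le K\le M$,*
$$cK\log^2\frac{2M}K\le J_K^*(\rho)-J_K^*(0)\le CK\log^2\frac{2M}K.$$
*When $M/K$ is sufficiently large, the following policy achieves the upper bound. A device that fails retransmits exactly $\lceil2\log_{1/\rho}(M/K)\rceil$ slots later. The remaining transmissions go to the oldest devices whose last transmission succeeded.*

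*Proof:* We use the relative value function of the i.i.d. system as a potential. An early retransmission is costly because the channel is still correlated, and a late one is costly because younger devices are served first. See Section V-G. ∎

Since $J_K^*(0)$ has order $M^2/K$, good scheduling removes almost all of the harm caused by memory when bandwidth is scarce. The remainder is nevertheless positive.

## V. Technical Proofs of Main Results

### A. Proof of Lemma 1

For any schedule $\sigma$ and real $\eta$, let
$$C_\sigma(\eta,\rho)=\sum_{s\ge1}\Pr[X\ge s]\,\big(s-\eta+W\mathbf 1\{s\in\sigma\}\big).$$
View $\sigma$ as a point of the compact space $\{0,1\}^{\mathbb N}$. Each term is continuous in $(\sigma,\eta,\rho)$, and the terms with $s>\eta$ are nonnegative. Hence $C$ is jointly lower semicontinuous, and its minimum $\Phi(\eta)$ over $\sigma$ is attained.

When it is finite, $C_\sigma=\mathbb E[X(X+1)/2+WN]-\eta\,\mathbb EX$. Thus $\Phi$ is finite, concave and strictly decreasing, with $\Phi(0)>0$ and $\Phi(\eta)\to-\infty$ as $\eta\to\infty$. For now, let $g$ denote its root, and let $\sigma$ be a minimizer at the root. This set is infinite, since otherwise $X=\infty$ with positive probability.

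The same compactness argument shows that (4) is attained. The function $V$ is increasing because it is a minimum of affine functions with positive slopes. Conditioning on the first transmission gives (6) and (7), with equality for the first gap of a minimizer.

Every failure in $\sigma$ is reached with positive probability, so the tail of $\sigma$ after $a_j$ attains $V(a_j)$. This gives the stated equalities. Using the same tail from age $a$ changes its cost by $(a-a_j)R_j$, which gives (8).

Applying (8) at $j$ and at $j+1$ yields
$$k_jR_{j+1}\le V(a_{j+1})-V(a_j)\le k_jR_j.\tag{12}$$
Hence $k_j\le R_j\le R$, and $\sigma$ is regular. Since $C_\sigma(g,\rho)=0$ and every schedule has nonnegative cost at $g$, the root $g$ agrees with (3), and $\sigma$ attains it. Conversely, every schedule attaining (3) is a minimizer at the root.

Finally, suppose that $\rho_m\to\rho$ and $g(W,\rho_m)\to\eta$. A limit point $\sigma$ of the corresponding minimizers has $C_\sigma(\eta,\rho)\le0$. Thus $g(W,\rho)\le\eta$, which is lower semicontinuity. ∎

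### B. Proof of Lemma 2

Take a policy with finite cost that satisfies (2). Fix a device $i$ and a horizon $T$, and let the device transmit in every slot after $T$. Condition on the other channels and on the scheduler's randomness. Given the history at a delivery, the next cycle of device $i$ follows a deterministic schedule. By Section V-A, the sum of $\delta_i+(W/w_i)u_i-g_i$ over this cycle has nonnegative expectation, where $g_i=g_i(W/w_i,\rho_i)$.

Sum over the cycles that begin by slot $T$. The slots after $T$ contribute at most $C_i\,\mathbb E\delta_i(T)$, where $C_i$ does not depend on $T$, because their number has a geometric tail. Therefore
$$\sum_{t\le T}\mathbb E\big[w_i\delta_i(t)+Wu_i(t)-w_ig_i\big]\ge-w_iC_i\,\mathbb E\delta_i(T).$$
Since the cost is finite, $\sum_i\mathbb E\delta_i(T)$ is bounded along a subsequence. Summing over $i$ and dividing by $T$ gives $J(\pi)+WK\ge\sum_iw_ig_i$.

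Conversely, consider the pairs of total rate and total weighted age that are obtained by finitely supported random regular schedules. They form a convex set containing a point with rate below $K$. By Lagrangian duality under Slater's condition, the infimum of the age over points with rate at most $K$ equals the right side of (9), and the maximum there is attained. Each such point is achieved by a policy satisfying (2), by the renewal–reward theorem. Only the marginal law of each $\sigma_i$ matters, so the schedules may be drawn independently. ∎

### C. Proof of Lemma 3

Let $k$ give equality in (7) at $a=0$. By (6),
$$V(0)=\varphi(k)+(q+p\rho^k)V(k)\ge\rho^kV(k)\ge\rho^kV(0).$$
Thus $V\ge V(0)\ge0$. Taking $a=0$ and $j=1$ in (8) gives $V(n)\ge nR$.

Apply (6) at $k=n+1$, subtract the equality at $k=n$, and use $V(n+1)\le V(n)+R$. This gives
$$g\le n+1+q(1-\rho x)R+qx(1-\rho)V(n).$$
The equality at $k=n$ reads $W=gn-n(n+1)/2-q(1-x)V(n)$. Hence
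$$W\le\frac{n(n+1)}2+qn(1-\rho x)R-q\big[1-x-nx(1-\rho)\big]V(n).$$
The bracket is nonnegative, because $1-x=(1-\rho)\sum_{i=0}^{n-1}\rho^i$. Substituting $V(n)\ge nR$ gives (10).

Now let $k=k_j\ge2$. Apply (7) at $(a_j,k-1)$, subtract the equality at $(a_j,k)$, and use $V(a_{j+1}-1)\le V(a_{j+1})-R_{j+1}$. We obtain
$$0\le-(a_j+k-g)+p\rho^{k-1}(1-\rho)V(a_{j+1})-(q+p\rho^{k-1})R_{j+1}.$$
Since $q+p\rho^{k-1}\ge1-\theta_j$, inequality (11) follows from (5). ∎

### D. Proof of Theorem 1

Fix $\rho\in(0,1)$ and an optimal schedule $\sigma$. We show that $\partial_\rho C_\sigma(g,\rho)>0$, where $\sigma$ and $g$ are held fixed. Put
$$V_j=V(a_j),\qquad S_j=\prod_{i<j}(1-\theta_i),\qquad \psi(k)=\frac{k\rho^k}{1-\rho^k}.$$
The function $\psi$ is decreasing in $k$.

*The derivative.* The cost of $\sigma$ is given by
$$C_\sigma=\varphi(n)+q(1-\rho^n)V_1,\qquad V_j=a_jk_j+\varphi(k_j)+(q+p\rho^{k_j})V_{j+1}.$$
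The gaps are bounded and $S_j$ decays geometrically, locally uniformly in $\rho$. We may therefore differentiate term by term:
$$\rho\,\partial_\rho C_\sigma=f\Big[\sum_jS_j\theta_j\psi(k_j)V_{j+1}-\psi(n)V_1\Big].$$
Using the telescoping identity $V_1=\sum_jS_j[V_j-(1-\theta_j)V_{j+1}]$, we write this as $f\psi(n)\Gamma$, where
$$\Gamma=\sum_jS_j\gamma_j,\qquad \gamma_j=\frac{\psi(k_j)}{\psi(n)}\theta_jV_{j+1}-\big[V_j-(1-\theta_j)V_{j+1}\big].\tag{13}$$
It remains to prove that $\Gamma>0$.

*Short gaps.* If $k_j\le n$, then $\psi(k_j)\ge\psi(n)$. By $V\ge0$ and (12),
$$\gamma_j\ge V_{j+1}-V_j\ge k_jR_{j+1}>0.\tag{14}$$

*Long gaps.* If $k_j\ge n+1$, use $\psi(n)\le\psi(1)=\rho/(1-\rho)$ and (11):
$$\frac{\psi(k_j)}{\psi(n)}\theta_jV_{j+1}\ge\frac{k_jp\rho^{k_j}V_{j+1}}{\psi(1)}\ge k_j(a_j+R_j-g).$$
The bracket in (13) equals $a_jk_j+\varphi(k_j)$. Hence $\gamma_j\ge k_jR_j-k_j(k_j+1)/2-W$.

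Put $\kappa=nx(1-\rho)$. By (10), $W\le k_j(n/2+q\kappa R)$. Together with (5), this gives
$$\gamma_j\ge k_j\Big[\frac{k_j-n-1}2+(1-\theta_j)R_{j+1}-q\kappa R\Big].\tag{15}$$

*Case 1: $pR\le n+1$.* The arithmetic–geometric mean inequality gives
$$(n+1)\rho^{n/2}\le\sum_{i=0}^n\rho^i<\frac1{1-\rho},$$
so $\kappa<1/((n+1)(1-\rho))$. By (5) and $1-\theta_j\ge q$,
$$(1-\theta_j)R_{j+1}\ge\frac q{p(1-\rho)}\ge\frac{qR}{(n+1)(1-\rho)}>q\kappa R.$$
Thus every $\gamma_j$ is positive.

*Case 2: $pR>n+1$.* If there is no long gap, (14) suffices. Otherwise, put $m_j=S_jk_j$ and $R_{\rm L}=\sum_{j\text{ long}}m_j>0$. We have
$$\sum_jm_j=R,\qquad k_j\ge m_j,\qquad (1-\theta_j)R_{j+1}=\frac1{S_j}\sum_{i>j}m_i\ge\sum_{i>j}m_i.$$
Hence (14) and (15) give
$$\Gamma\ge\sum_{j<i}m_jm_i+\frac12\sum_{j\text{ long}}m_j^2-R_{\rm L}\Big(\frac{n+1}2+q\kappa R\Big).$$
The first two terms total at least $R_{\rm L}^2/2+R_{\rm L}(R-R_{\rm L})\ge R_{\rm L}R/2$. Maximizing over $\rho$ shows that $\kappa\le(n/(n+1))^{n+1}<1/2$. Therefore
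$$\Gamma\ge\frac{R_{\rm L}}2\,(pR-n-1)>0.$$

*From the derivative to monotonicity.* Since $C_\sigma(g,\rho)=0$, we have $C_\sigma(g,\rho')<0$ for all $\rho'$ slightly below $\rho$. For these $\rho'$, we get $g(W,\rho')<g(W,\rho)$.

Now let $0\le\rho_0<\rho_1<1$. By lower semicontinuity, $g(W,\cdot)$ attains its minimum on $[\rho_0,\rho_1]$. No point above $\rho_0$ can be a minimizer, so $g(W,\rho_0)<g(W,\rho_1)$.

Finally, let $\boldsymbol\rho'\le\boldsymbol\rho$ with $\boldsymbol\rho'\ne\boldsymbol\rho$, and let $W$ attain (9) for $\boldsymbol\rho'$. The same $W$ gives a strictly larger value for $\boldsymbol\rho$. Thus $L_K(\boldsymbol\rho')<L_K(\boldsymbol\rho)$. ∎

### E. Proof of Theorem 2

*1) Joint law.* Between two transmissions of a device, its request times are chosen without observing its real channel. Step 3 samples marks from their conditional law given the observations. Thus the sampled marks and the observations have the same joint law as the true marks and the observations, and we may treat the sampled marks as the true ones.

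Given the past, each new virtual mark has its prescribed law, whether or not the request is granted. The system can therefore be generated in the following order.

1. Generate independent stationary virtual processes, extended to all integer times.
2. Given these, generate the grants independently across slots.
3. Give every gap an independent *spare* mark. After a device's first request, the real mark equals the virtual mark if the request that ends the gap is granted, and equals the spare mark otherwise.

Fix a device and condition on its schedule $\sigma$. Let $B(t)$ be the number of other requests in slot $t$. This process is stationary and independent of the device's virtual process and spare marks. Each $B(t)$ is a sum of independent Bernoulli variables, so its mean and variance are at most $K$.

Given all virtual processes, a request in slot $t$ is denied with probability
$$Z(t)=\Big(1-\frac K{B(t)+1}\Big)^+.$$
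Write $B=B(0)$ and $Z=Z(0)$. By Hölder's inequality, given the device's virtual process and spare marks,
$$\Pr[d\text{ specified requests are all denied}]\le\mathbb E[Z^d].\tag{16}$$

*2) Missed cycles.* Fix a slot $t$. Number the virtual cycles completed before $t$ backwards, so that cycle $1$ is the latest. They are i.i.d. ordinary cycles, with lengths $X_1,X_2,\dots$. Let $D_j=1$ if the last request of cycle $j$ is denied, and $D_j=0$ otherwise. We use four terms.

- Cycle $j$ is *blank* if it consists of one gap with virtual mark $\varnothing$. This has probability $x$. Every other cycle ends with a GOOD virtual mark.
- It *repairs* if it is not blank and $D_j=0$. The real device then delivers in its last slot.
- It *spoils* if $D_j=1$ and either the virtual mark or the spare mark of its first gap is BAD.
- It is *missed* if the real device does not deliver in its last slot.

If the real channel is GOOD at the start of a cycle that does not spoil, then it is GOOD at the end. Let $P_j$ be the indicator that cycle $j$ spoils. The indicator that it does not repair is
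$$Q_j=\mathbf 1\{\text{blank}\}+\mathbf 1\{\text{not blank}\}D_j.$$

Each request is granted with probability at least $1/M$, and cycle lengths have exponential tails. Thus, outside an event whose probability is exponentially small in $t$, some cycle that began after the first request has repaired. Since $\delta(t)\le t$, the exceptional event contributes $o(1)$ to $\mathbb E\delta(t)$.

Outside this event, the real age exceeds the virtual age by at most $\sum_mX_m\mathbf 1\{\text{cycles }1,\dots,m\text{ are missed}\}$. We claim that
$$\mathbf 1\{\text{cycles }1,\dots,m\text{ are missed}\}\le\prod_{i\le m}D_i+\sum_{l\ge1}P_l\prod_{i<l}Q_i\prod_{l<i\le m}D_i.\tag{17}$$
Suppose that these cycles are missed, so that none of them repairs. If the first product is zero, let $j\le m$ be the largest index with $D_j=0$. The real channel is BAD at the end of cycle $j$. Hence some cycle $l>j$ has spoiled, with no repair since. Also $D_i=1$ for $l<i\le m$, by the choice of $j$. This proves (17).

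*3) Expected excess.* The right side of (17) is a sum of products of distinct $D_i$ with nonnegative coefficients. By (16), we obtain an upper bound by treating the $D_i$ as independent Bernoulli$(z)$ variables and then averaging over $z=Z$.

Put $s=x+(1-x)z$ and $\omega=z/(1-z)$. Then $\mathbb EQ_j=s$ and
$$\mathbb EP_j\le2fz,\qquad \mathbb E[X_jP_j]\le fz(2n+R),\qquad \mathbb E[X_jQ_j]\le\mathbb EX.$$
Multiply (17) by $X_m$ and sum over $m$. Separating the first product and the terms with $l>m$, $l=m$ and $l<m$, we bound the expected excess by
$$\omega\,\mathbb EX+\frac{2fz\,\mathbb EX}{(1-s)^2}+\frac{fz(2n+R)}{1-s}+\frac{2fz\,\omega\,\mathbb EX}{1-s}.$$
Since $1-s=(1-x)(1-z)$ and $f=q(1-x)$, this equals
$$\omega\,\mathbb EX+2\omega(1+\omega)\frac{q\,\mathbb EX}{1-x}+\omega q(2n+R)+2\omega^2q\,\mathbb EX.\tag{18}$$

We now compare these terms with $A_\sigma$. Clearly $\mathbb EX\le2A_\sigma$. By (5), $n/(1-x)\le n+\rho/(1-\rho)\le n+pR$. Since $\mathbb EX=n+fR$, it follows that $\mathbb EX/f\le(n+R)/q$. Hence
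$$\frac{q\,\mathbb EX}{1-x}\le q(n+R)\le\frac{f(n+R)^2}{\mathbb EX}\le\frac{\mathbb E[X^2]}{\mathbb EX}\le2A_\sigma.$$
Thus (18) is at most $(10\omega+8\omega^2)A_\sigma$.

For $z=Z$, we have $\omega=(B+1-K)^+/K\le(B-\mathbb EB+1)^+/K$. Therefore
$$\mathbb E\omega\le\frac1{2\sqrt K}+\frac1K,\qquad \mathbb E[\omega^2]\le\frac{K+1}{K^2}\le\frac2K.$$
The virtual age has mean $A_\sigma$, so $\limsup_t\mathbb E\delta(t)\le(1+\varepsilon_K)A_\sigma$. Averaging over $\sigma$ and summing over the devices completes the proof. ∎

### F. Proof of Corollary 1

By Theorems 1 and 2,
$$J_K^*(\boldsymbol\rho')\le(1+\varepsilon_K)L_K(\boldsymbol\rho')\le(1+\varepsilon_K)L_K(\boldsymbol\rho)\le(1+\varepsilon_K)J_K^*(\boldsymbol\rho),$$
which is (a). By (9), replication multiplies the relaxed optimum by $m$. The strict optimum divided by $m$ therefore tends to $L_K$, and Theorem 1 gives (b).

For (c), let $G_1=\sum_i\sqrt{w_i/p_i}$ and $G_2=\sum_iw_i/p_i$. We first show that
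$$\frac{G_1^2}{2K}\le L_K(\mathbf 0)\le\frac{G_1^2}{2K}+G_2.\tag{19}$$
On an i.i.d. channel, $\mathbb EN=1/p$ and $A_\sigma\ge\mathbb EX/2$. Hence $g(W,0)\ge\sqrt{2W/p}$, and (9) gives the lower bound.

For the upper bound, given $r>0$, transmit at all ages from $n$ onwards, where $n\ge1$ is the smallest integer with $\mathbb EX=n-1+1/p\ge1/(pr)$. The rate is at most $r$, and the age is
$$\frac{\mathbb EX+1}2+\frac q{2p^2\,\mathbb EX}\le\frac1{2pr}+\frac1p.$$
Choosing $r_i=K\sqrt{w_i/p_i}/G_1$ proves (19).

If $K\ge M_{\rm eff}^{2/3}$, part (a) suffices. Otherwise, choose an integer $d$ with $M_{\rm eff}^{2/3}\le Kd\le2M_{\rm eff}^{2/3}$. On i.i.d. channels, a frame of $d$ slots simulates one slot with bandwidth $Kd$. The real age is at most $d$ times the simulated age, plus $d$. By Theorem 2 and (19),
$$J_K^*(\mathbf 0)\le dJ_{Kd}^*(\mathbf 0)+dG_2\le(1+\varepsilon_{Kd})\Big(1+\frac{4Kd}{M_{\rm eff}}\Big)L_K(\mathbf 0).$$
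Since $L_K(\mathbf 0)\le L_K(\boldsymbol\rho)\le J_K^*(\boldsymbol\rho)$, part (c) follows. ∎

### G. Proof of Theorem 3

Let $\nu=M/K$. The positive constants $c$ and $C$ depend only on $(p,\rho)$ and may change from line to line. Steps 2 and 3 treat $\nu\ge\nu_0$, for a sufficiently large $\nu_0=\nu_0(p,\rho)$, and Step 4 treats $\nu\le\nu_0$.

*1) A drift identity.* Suppose that $m$ jobs are served in a fixed priority order, up to $K$ at a time, and that each served job completes with probability $p$ per slot. Let $F(m)$ be the expected sum of the completion times. Then $F(0)=0$ and
$$F(m)=m+\mathbb EF\big(m-\mathrm{Bin}(\min\{m,K\},p)\big).$$
The increment $F(m)-F(m-1)$ is the expected completion time of the job with lowest priority. That job starts after $(m-K)^+$ completions, which take at most $m/(Kp)$ slots on average by Wald's identity. Hence
$$\max\{1,m/K\}\le F(m)-F(m-1)\le(1+m/K)/p.\tag{20}$$

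In a given slot, let $M_l$ be the number of devices with age at least $l$. Let $K_l$ of these be scheduled, and let $s_l$ of these succeed. Put
$$e_l=\min\{M_l,K\}-K_l,\qquad v_l=1+M_l/K,\qquad H(t)=\sum_{l\ge1}F(M_l).$$
We have $M_1=M$ and $\sum_lM_l=\sum_i\delta_i$, and the next value of $M_{l+1}$ is $M_l-s_l$. Conditionally on the history and the current decision,
$$\mathbb EH(t+1)-H(t)+\sum_i\delta_i(t)-F(M)=\Lambda(t),\tag{21}$$
where
$$\Lambda=\sum_l\Big[\mathbb EF(M_l-s_l)-\mathbb EF\big(M_l-\mathrm{Bin}(\min\{M_l,K\},p)\big)\Big].$$

In this proof, $\theta_i$ denotes the current belief of device $i$. The variable $s_l$ is a sum of $\min\{M_l,K\}$ independent Bernoulli variables. Of these, $K_l$ have parameters $\theta_i$ and $e_l$ have parameter $0$. Change the parameters one at a time, starting from $p$. By (20), a change from $p$ to $\theta$ adds $p-\theta$ times a number in $[v_l/3,\,v_l/p]$. Therefore
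$$\Lambda\ge\frac13\sum_lv_l\Big(pe_l+\sum_i(p-\theta_i)^+\Big)-\frac1p\sum_lv_l\sum_i(\theta_i-p)^+,\tag{22}$$
$$\Lambda\le\frac1p\sum_lv_l\Big(pe_l+\sum_i(p-\theta_i)^+\Big).\tag{23}$$
The inner sums run over the scheduled devices with $\delta_i\ge l$.

By (20), $0\le H\le(1+\nu)p^{-1}\sum_i\delta_i$. Under a policy with finite cost, $\mathbb EH(T)$ is thus bounded along a subsequence, and (21) gives
$$J(\pi)\ge F(M)+\liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\Lambda(t).\tag{24}$$
For $\rho=0$, we have $\Lambda\ge0$, with equality when the $K$ oldest devices are served. Hence $J_K^*(0)=F(M)$.

*2) Lower bound.* Count each unused transmission opportunity as a dummy transmission of age $0$ that fails. For each of the $K$ transmissions $i$ in a slot, put
$$U_i=\frac1K\sum_{j\text{ unscheduled}}(\delta_j-\delta_i)^+.$$
Counting by levels gives
$$\sum_iU_i=\frac1K\sum_l(K-K_l)(M_l-K_l)\le\sum_lv_le_l.$$
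Also $v_1\ge\nu$, $v_l\le2\nu$, and $(\theta_i-p)^+\le\rho^{\delta_i}$ by (1). Thus (22) gives $\Lambda\ge\sum_i\lambda_i$, where
$$\lambda_i=\frac p3U_i+\frac\nu3(p-\theta_i)^+-\frac{2\nu}p\delta_i\rho^{\delta_i}.\tag{25}$$
For a dummy transmission, only the first term is present. In particular, $\Lambda\ge-CM$ always.

Let $k=\lfloor\frac12\log_{1/\rho}\nu\rfloor$. We take $\nu_0$ large enough that $1\le k^2\le\sqrt\nu$. Call a transmission *hasty* if its age is at most $\sqrt\nu$, or if its device failed during the preceding $k$ slots.

Suppose that every device has delivered since slot $0$. Then at most $K$ devices share any one age. If $\delta_i\le\sqrt\nu$, at least $M/2-K$ unscheduled devices have age above $\nu/2$. In this case $U_i\ge c\nu^2$, while the last term of (25) is $O(\nu)$. If $\delta_i>\sqrt\nu$, the last term is at least $-1$, and for a hasty transmission the middle term is at least $p\nu\rho^k/3\ge p\sqrt\nu/3$. In all cases,
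$$\lambda_i\ge cU_i+c\sqrt\nu\,\mathbf 1\{i\text{ is hasty}\}-1.\tag{26}$$

Consider a block of $k$ consecutive slots, and let $Y\le Kk$ be its number of failures. We claim that
$$\sum_{t\in\text{block}}\Lambda(t)\ge cY^3/K^2-CKk.\tag{27}$$
If $Y<16K$, this follows at once from (26). It also follows if at least $Y/4$ transmissions are hasty, because $\sqrt\nu\ge k^2\ge(Y/K)^2$.

Assume that neither case holds. Dummy transmissions are hasty, and so is every repeated transmission of a device within the block. Hence at least $Y/2$ devices transmit exactly once in the block and fail.

Take two of these devices that transmit in different slots. Their age difference is constant during the block, and the older one is unscheduled when the younger one transmits. The pair therefore contributes its age difference, divided by $K$, to the sum of the $U_i$ over the block.

For each of these devices, at most $K$ of them use the same slot, and at most $Y/8+K$ have an age within $Y/(16K)$ of its own. This leaves at least $Y/4$ partners. The sum of the $U_i$ is thus at least
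$$\frac12\cdot\frac Y2\cdot\frac Y4\cdot\frac Y{16K}\cdot\frac1K,$$
which proves (27).

Every transmission fails with conditional probability at least $1-\alpha$. Given the history before the block, $\mathbb EY\ge(1-\alpha)Kk$. By Jensen's inequality and (27), the block has expected total at least $cKk^3$ when $\nu_0$ is large.

Under a policy with finite cost, the probability that some device has not yet delivered tends to zero. Since $\Lambda\ge-CM$, such blocks do not affect the time average. Now (24) gives $J(\pi)\ge F(M)+cKk^2$.

*3) Upper bound.* Use the policy in the theorem, now with $k=\lceil2\log_{1/\rho}\nu\rceil$. The devices whose last transmission succeeded form a first-in first-out queue. At most $Kk$ devices await retransmission, so all $K$ opportunities are used once $\nu\ge k+1$.

Every scheduled device has $(p-\theta_i)^+\le p/\nu^2$. Let $\delta_{\min}$ be the smallest scheduled age. Then $e_l=0$ for $l\le\delta_{\min}$. Since $v_l\min\{M_l,K\}\le2M_l$, inequality (23) gives
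$$\Lambda\le2\sum_j(\delta_j-\delta_{\min})^++\frac2{\nu^2}\sum_j\delta_j.\tag{28}$$

Number the deliveries in the order in which they join the queue, including the $M$ deliveries in slot $0$. Let $b_m$ be the slot of delivery $m$. While the corresponding device is in the queue, it is no older than any scheduled device. It therefore contributes to the first sum in (28) only in the period from its next transmission to its next delivery. Let $\Theta_m$ be the length of this period.

In the $u$-th slot of the period, the latest delivery of every scheduled device has number at most $m+Ku$. The contribution in that slot is therefore at most $b_{m+Ku}-b_m$. Every transmission succeeds with conditional probability at least $1-\beta$, and there are $K$ transmissions per slot. Comparison with geometric variables gives
$$\mathbb E[(b_{m+Ku}-b_m)^2]\le Cu^2,\qquad \Pr[\Theta_m\ge u]\le\beta^{(u-1)/k}.$$
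By the Cauchy–Schwarz inequality, the expected contribution of the whole period is at most $C\sum_{u\ge1}u\beta^{(u-1)/(2k)}\le Ck^2$.

At most $KT$ periods begin by slot $T$. Summing (21) and using $H\ge0$, we obtain
$$(1-2/\nu^2)\,J(\pi)\le F(M)+CKk^2.$$
By (20), $F(M)\le2K\nu^2/p$. Hence $J(\pi)\le F(M)+CKk^2$.

*4) Bounded $\nu$.* For $1\le\nu\le\nu_0$, the quantity $K\log^2(2\nu)$ has order $M$. By (9), $L_K(\rho)=M\ell_\rho(1/\nu)$, where
$$\ell_\rho(r)=\max_{W\ge0}\{g(W,\rho)-Wr\}.$$
This function is finite and convex on $(0,\infty)$, so it is continuous. By Theorem 1, $\ell_\rho-\ell_0\ge c$ on $[1/\nu_0,1]$. Theorem 2 then gives
$$M\big(c-\varepsilon_K\ell_0(1/\nu_0)\big)\le J_K^*(\rho)-J_K^*(0)\le32M\ell_\rho(1/\nu_0).$$
Since $K\ge M/\nu_0$, the left side is at least $cM/2$ for all $M\ge M_0$. ∎

## VI. Conclusion

In this paper, we have studied how the optimal AoI depends on the memory of nonnegatively correlated Gilbert–Elliott channels that are observed only through transmissions. Under an average bandwidth constraint, additional memory strictly increases the optimal AoI. Under the strict constraint, the ordering holds up to a factor $1+O(1/\sqrt K)$ that does not depend on the channels. For sufficiently many identical devices, the exact increase over i.i.d. channels has order $K\log^2(2M/K)$. In these regimes, channel beliefs serve to limit the cost of memory.

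Several questions remain open. We have not proved exact monotonicity of $J_K^*$ in every finite network under the strict constraint, and we know of no counterexample. The leading constant in Theorem 3 is not determined. It is also open whether Theorem 1 extends to channels with more than two states or with losses in the GOOD state.
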